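# The Cost of Short Messages in Decentralized Learning over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for decentralized optimization over time-varying networks usually measure how long one message takes to cross the network. This paper bounds how many bits can cross.

We construct a random directed network on $n$ nodes that is strongly connected in every round, but through which $B$-bit broadcasts carry only $\tilde O(B^{5/2}/\sqrt n)$ bits per round, however long the algorithm runs. The bound allows arbitrary coding, randomization and memory. With messages of polylogarithmic size, even constant-factor progress on a smooth problem in dimension $d$ therefore takes $\tilde\Omega((n+d)\sqrt n)$ rounds. Diameter and cut arguments give only $\tilde\Omega(n+d)$. We also show that $n$ bits can be averaged in nearly linear time if and only if $B=\tilde\Omega(\sqrt n)$.

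## 1 Introduction

**Decentralized optimization.** In decentralized optimization, $n$ nodes minimize the average of their local functions by talking to their neighbors. The complexity theory of this problem usually lets one message carry a whole model, so that the network matters through its latency. Physical links carry packets of fixed size, and a model occupies many packets. We ask how much of that bandwidth survives when the links keep changing.

**Time-varying directed networks.** We assume that the communication graph is strongly connected in every round and otherwise arbitrary. A single message then reaches everyone within $n-1$ rounds, and every cut is crossed by a link in every round. On a static graph, pipelining delivers $k$ bits in $O(n+k/B)$ rounds. The question is whether anything similar holds when the graph changes.

**Prior results in theoretical limits.** Scaman et al. [1] proved optimal rates for static networks, and Kovalev et al. [2] did so for time-varying ones. Huang and Yuan [3] treated non-convex stochastic problems with fixed $n$. They introduced the *effective diameter* of a graph sequence, and used sun-shaped graphs with rotating centers to make it $\Theta(1/(1-\beta))$, where $\beta$ is the connectivity measure. Their bound stops at $\beta=1-1/n$. Distance arguments cannot go further, because the effective diameter is always less than $n$.

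For bounded messages, superlinear lower bounds are known for algorithms that forward tokens without coding [4, 5, 6, 7]. These bounds do not cover algorithms that combine messages, as gossip methods do. Network coding [8, 9] breaks them once messages are long enough. We know of no published superlinear bound for unrestricted algorithms on always-connected networks.

**Challenges.** The first difficulty is that there is no small cut. If the receiver knew the past graphs, random linear coding would deliver $\Omega(B)$ bits per round [9]. A lower bound must therefore exploit uncertainty about the topology, and must do so for arbitrary codes.

The second difficulty is feedback. Strong connectivity makes every node audible at all times, so the algorithm can learn the past topology and tell the relays about it. Relays forget nothing, and a message that was once hidden among others can later be identified and forwarded. A bound valid for all time must show that this advice is too expensive to distribute.

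**Main results.** Table 1 compares our bounds with earlier ones.

- We construct networks whose throughput is $\tilde O(B^{5/2}/\sqrt n)$ bits per round over every horizon (Theorem 1). The graphs are drawn independently in each round from a distribution that the algorithm may know.
- We deduce that no algorithm can guarantee a squared gradient norm below order $\Delta L\exp(-\tilde O(B^{5/2})\,T/(d\sqrt n))$ after $T$ rounds (Theorem 2). This holds even when nodes know their out-degrees and their rows of a doubly stochastic weight matrix.
- Without that side information, averaging $n$ bits takes $\tilde\Omega(n^{3/2}/B)$ rounds, and so does constant-factor progress on a one-dimensional quadratic (Theorem 3 and Corollary 4). The resulting threshold $B\approx\sqrt n$ for nearly linear-time averaging is tight (Proposition 5).

**Table 1.** Rounds needed with $B$-bit messages on always strongly connected networks.

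| Bound type | Reference | Average $n$ bits | Deliver $k$ bits from one node |
|---|---|---|---|
| Lower | Diameter and cuts | $\Omega(n)$ | $\Omega(n+k/B)$ |
| Lower | **Theorem 3** | $\tilde\Omega(n^{3/2}/B)$ | $\tilde\Omega(k\sqrt n/B^{5/2})$ |
| Upper | Flooding [4] | $\tilde O(n+n^2/B)$ | $O(n+nk/B)$ |
| Upper | Network coding [9], Proposition 5 | $\tilde O(n+n^2/B^2)$ | $O(n+k/B+nk/B^2)$ |

**Other related works.** The bit complexity of optimization goes back to Tsitsiklis and Luo [10]. Tyurin [11] studies decentralized optimization under bandwidth constraints. Yarmoshik and Klimenko [12] strengthen the time-varying lower bounds for nonuniformly convex problems. On directed time-varying graphs one can average by push-sum when out-degrees are known [13], and approximately by random sketches when they are not [14]. Olshevsky and Tsitsiklis [15] prove a quadratic lower bound for smooth averaging rules that store one number per node. Niesen et al. [16] study the capacity lost along a line of relays with bounded processing.

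Our proof borrows several ideas. Rotating centers come from [2, 3]. Hiding a token among decoys was used by Augustine et al. [7] against classes of forwarding rules. Two listeners with overlapping inputs were used by Kuhn and Oshman [17] on static digraphs. We also use bits-back coding [18], the hole-filling iteration [19], and the principle that small discrepancy forces large information cost [20].

## 2 Problem setup

**Problem setup.** The nodes solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
starting from $x^{(0)}=0$.

**Assumptions.**

- **Function class.** As in [3], $\mathcal F_L^\Delta$ consists of the instances in which every $f_i$ is $L$-smooth and $f(0)-\inf f\le\Delta$. Node $i$ knows $f_i$ completely, so our lower bounds also apply to gradient oracles. Our hard instances have the form $f_i(x)=\frac L2\|x-a_i\|^2$.
- **Network class.** $\mathcal G_n$ is the set of sequences $(G^t)_{t\ge1}$ of strongly connected digraphs on $[n]$. The sequence is fixed before the algorithm draws its random bits, and is not told to the nodes.
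- **Algorithm class.** In each round of an algorithm in $\mathcal A_B$, every node chooses one $B$-bit message. This is an arbitrary function of its identity, its input, the round number, a shared random string, and everything it has heard before. It then hears the messages and identities of its in-neighbors. After $T$ rounds, one prescribed node gives the output. Computation and memory are unlimited.
- **Weight matrix class.** Following [3], $\mathcal W_{n,\beta}$ consists of the matrices $W$ with unit row and column sums and $\|W-\mathbf 1\mathbf 1^\top/n\|_2\le\beta$. A matrix used in round $t$ must vanish outside the links of $G^t$ and the diagonal. Weights appear only in Theorem 2. When each node receives its row together with the messages, partial averaging of $B$-bit vectors is a special case of our model.

**Notations.** Throughout, $n$ exceeds an absolute constant and $B\ge2\log_2n+4$. A *symbol* is a pair (sender, message). There are $e^b$ symbols, where $b=\ln n+B\ln2=\Theta(B)$. We put $\lambda=B\ln n$. Entropy $H$ and mutual information $I$ are in nats. The letters $c$ and $C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $\ln n$.

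## 3 Filters and effective bandwidth

A rotating center, as in the sun-shaped graphs, keeps a network connected while letting only one node hear each message. We add occasional broadcasts, so that a node cannot tell which messages it alone has heard.

**Definition 1 (Filter).** Let $m\ge4800b$, let $S=\lfloor\log_2(m/(2400b))\rfloor$, and let $\rho_s=2^{s-S-1}$ for $1\le s\le S+1$. A *filter of width $m$* has $S$ stages of $m$ nodes each. In each active round $t$ it is fed by an outside node $c^0_t$. Each stage $s$ independently does the following.

1. It draws a uniform *center* $c^s_t$ among its nodes.
2. It declares the round *public* with probability $\rho_s$.
3. It draws a fair coin $\xi_{v,t}\in\{\pm1\}$ for each of its nodes $v$.

A node $v$ of stage $s$ hears $c^{s-1}_t$ if $v=c^s_t$, or if the round is public for stage $s$ and $\xi_{v,t}=+1$. All draws are independent across rounds.

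We write $y^s_t$ for the symbol sent by $c^s_t$. Thus $y^0$ is the input stream and $y^S$ is the output stream. The centers and public rounds form the filter's *schedule*. The schedule and the coins together form its *noise* $\omega$.

**Definition 2 (Filter network).** The network contains a *hub*, two *collectors* $\mathsf A$ and $\mathsf B$, and $p=\lfloor n/4\rfloor$ *sensors*. Each sensor has a fixed *type* $\mathsf A$, $\mathsf B$ or $\mathsf{AB}$. Each collector owns a chain of filters, and the remaining *idle* nodes are split evenly between the collectors. Besides the links inside the filters, every round has the following links.

- Everyone hears the hub.
- A collector hears its filter nodes, its idle nodes, and the sensors whose type names it.
- A collector feeds its first filter. The last center of each filter feeds the next filter. The hub hears the last center of each chain.

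Every node reaches a collector, each collector reaches the hub through the centers, and the hub reaches everyone. So every graph is strongly connected. We label the nodes so that the hub is the prescribed output node.

Only sensors have variable inputs. Let $X_{\mathsf A}$ list the sensors heard by $\mathsf A$ together with their inputs, and define $X_{\mathsf B}$ likewise.

**Theorem 1.** *For every $n$ and $B$ there is a filter network with the following property. Fix a deterministic algorithm in $\mathcal A_B$, a horizon $T$, and any joint distribution of the sensors' inputs and types, independent of the noise. Then there is a finite-valued random variable $\Pi$ such that:*

1. *everything the hub hears in $T$ rounds is a function of $\Pi$;*
2. *$\mathbb P(\Pi=\pi\mid X_{\mathsf A},X_{\mathsf B})=u_\pi(X_{\mathsf A})\,v_\pi(X_{\mathsf B})$ for some nonnegative functions $u_\pi,v_\pi$;*
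3. *the information revealed satisfies*
$$I(X_{\mathsf A},X_{\mathsf B};\Pi)\le \frac{C\lambda^{5/2}}{\sqrt n}\,T. \tag{1}$$

*For each fixed $T$ there is also a random sequence in $\mathcal G_n$, with the same sensors and hub, for which the same statements hold with (1) replaced by*
$$I(X_{\mathsf A},X_{\mathsf B};\Pi)\le C\lambda^2(1+T/n)^2. \tag{2}$$

The proof is in Appendix A, and its idea is as follows. A node of stage $s$ hears about $\rho_sm/2$ public symbols for each private one and cannot tell them apart. Only about a $1/(\rho_sm)$ share of what it says can therefore concern private symbols. The next stage publishes a fraction $2\rho_s$ of its input, so each stage adds $O(b^2/m)$ nats per round to the published information.

Feedback carrying $\delta$ nats about the noise adds at most $\tilde O(mb\,\delta)$ to this leak. But feedback about a filter in the middle of a chain must itself pass through the filters on either side. This makes the feedback decay geometrically toward the middle of the chain. A chain of $\tilde O(mb)$ filters suffices, which allows $m\approx\sqrt{n/b}$.

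## 4 Lower Bound

The proofs for this section are in Appendix B.

**Theorem 2.** *For all $L,\Delta>0$, all $d,T\ge1$ and every algorithm in $\mathcal A_B$, there are an instance in $\mathcal F_L^\Delta$ on $\mathbb R^d$ and a sequence in $\mathcal G_n$ for which the output $\hat x$ satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\ \ge\ \frac25\,\Delta L\,\exp\Big(-\frac{C\lambda^{5/2}\,T}{d\sqrt n}\Big).$$
*This remains true if nodes know their current out-degrees and receive their rows of suitable nonnegative matrices $W^t\in\mathcal W_{n,\beta}$, where $\beta<1$ depends only on $n$ and $B$.*

**Theorem 3.** *Consider algorithms in $\mathcal A_B$ that succeed with probability at least $2/3$ on every input and every sequence in $\mathcal G_n$.*

1. *Computing the exact average of $n$ bits, one per node, takes at least $c\,n^{3/2}/\lambda$ rounds.*
2. *Delivering $k\ge4$ bits from one prescribed node to another takes at least $c\,k\sqrt n/\lambda^{5/2}$ rounds.*

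**Corollary 4.** *If an algorithm in $\mathcal A_B$ guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\Delta L/8$ on all of $\mathcal F_L^\Delta$ in dimension $d$ and on all of $\mathcal G_n$, then*
$$T=\Omega\Big(\frac{n^{3/2}}{B\ln^3n}+\frac{d\sqrt n}{(B\ln n)^{5/2}}\Big).$$

**Remark 1.** The first term exceeds the effective diameter when $B\ll n^{1/2}$. The second exceeds the cut bound $d/B$ when $B\ll n^{1/3}$. Both comparisons ignore logarithms. Thus, for short messages, effective diameter and cut capacity together do not determine the complexity.

**Remark 2.** The matrices in Theorem 2 have $1-\beta$ exponentially small in the length of the chains, far outside the range $\beta\le1-1/n$ treated in [3]. Our constructions also rely on directed links. We make no claim about undirected networks.

## 5 Upper Bound

The following bounds are essentially those of Haeupler and Karger [9], who state them for undirected graphs. Appendix C gives a short proof for $\mathcal G_n$.

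**Proposition 5.** *With probability at least $2/3$, on every sequence in $\mathcal G_n$:*

1. *$k\le2^{n-2}$ bits held by one node can be delivered to all nodes in $O(n+k/B+nk/B^2)$ rounds;*
2. *Algorithm 1 gives every node the exact average of $n$ bits in $O((n+n^2/B^2)\ln^3n)$ rounds.*

> **Algorithm 1: Averaging by sampling and network coding**
>
> Put $g=\min\{\lfloor B/2\rfloor,n\}$ and split $[n]$ into $\lceil n/g\rceil$ groups of at most $g$ nodes.
>
> 1. For each group in turn, for $\lceil n/g\rceil$ rounds, every node broadcasts which of the group's bits it knows and their values.
> 2. For $j=0,\dots,\lceil\log_2g\rceil$, use the shared randomness to sample $h_j=\lceil3\cdot2^j\ln n\rceil$ nodes independently and uniformly. Each sampled node lists the bits, with their indices, that it knew after Step 1 and that earlier phases have not delivered. Deliver the lengths of the lists, and then the lists, to everyone by network coding.
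> 3. Output the average of the delivered bits.

Together with Theorem 3, this shows that exact averaging of bits in $\tilde O(n)$ rounds is possible if and only if $B=\tilde\Omega(\sqrt n)$. Part 1 also shows that throughput $\Omega(B)$ returns once $B\ge n$. The loss in Theorem 1 is therefore caused by short messages.

## 6 Conclusion

With short messages, a network that is strongly connected in every round can permanently lose a polynomial factor of its bandwidth, whatever code is used. For polylogarithmic $B$, the worst-case cost of delivering a long string lies between $\tilde\Omega(\sqrt n)$ and $\tilde O(n)$ rounds per bit. The cost of averaging $n$ bits lies between $\tilde\Omega(n^{3/2})$ and $\tilde O(n^2)$. We have not closed either gap. We also do not know whether scalar averaging remains superlinear when out-degrees are known.

## Appendix A. Filters

We repeatedly use the following form of the Donsker–Varadhan inequality, which follows from Jensen's inequality. If $F\ge0$ has mean at most one under the product of the marginals of $X$ and $Y$, then under their joint law
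$$\mathbb E\ln F(X,Y)\le I(X;Y). \tag{3}$$

### A.1 Preliminary

Fix a deterministic algorithm. Consider a filter that is active for $\tau$ consecutive rounds, numbered $1,\dots,\tau$, and whose nodes have previously heard only the hub. Let $z$ be the sequence of all the hub's messages up to the last active round.

**The record.** Let $\mathcal P^s$ be the set of public rounds of stage $s$, and let $\mathcal P^{S+1}=[\tau]$. The filter's *record* is
$$O=\big(y^s_t:\ 0\le s\le S,\ t\in\mathcal P^{s+1}\big).$$
It contains every symbol offered to a stage in one of that stage's public rounds. It also contains the whole output stream.

**The imitation.** Fix a node $v$ in stage $s$. Its *view* lists the rounds in which it heard the stream $y^{s-1}$, together with the symbols heard. Its message in round $t$ is a fixed function of its view before $t$ and of $z_{<t}$. Extend this function arbitrarily to impossible views. Let $O_v$ consist of the recorded symbols $y^s_t$ with $c^s_t=v$. Put
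$$\gamma=\frac{2(1-\rho_s)}{\rho_s(m-1)}\le\frac4{\rho_sm}\le\frac1{600\,b}.$$

Each round has one of four *kinds* $\sigma_t$ for $v$. The *imitation* of $v$ applies the same message rule to a random view, generated with fresh randomness as follows.

| Kind | Condition | Real node | Imitation |
|---|---|---|---|
| coin | $t\in\mathcal P^s$, $c^s_t\ne v$ | hears $y^{s-1}_t$ iff $\xi_{v,t}=+1$ | hears $y^{s-1}_t$ with probability $(1+\gamma)/2$ |
| private | $t\notin\mathcal P^s$, $c^s_t=v$ | hears $y^{s-1}_t$ | hears a uniform symbol with probability $1/m$, otherwise nothing |
| sure | $t\in\mathcal P^s$, $c^s_t=v$ | hears $y^{s-1}_t$ | hears $y^{s-1}_t$ |
| silent | $t\notin\mathcal P^s$, $c^s_t\ne v$ | hears nothing | hears nothing |

The imitation uses only recorded symbols of $y^{s-1}$. Its bias $\gamma$ compensates for the missing private symbols.

**Likelihoods.** Start the imitation after round $t$ from the real view before $t$, either with $y^{s-1}_t$ appended or with nothing appended. Feed it the real $z$ and the real recorded symbols. Let $V^1_t$ and $V^0_t$ be the respective probabilities that it reproduces all entries of $O_v$ from rounds after $t$.

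Let $\eta_t\in\{0,1\}$ indicate whether $v$ really hears $y^{s-1}_t$, and put $V_t=V_t^{\eta_t}$. Let $V_0$ be the probability that the imitation reproduces all of $O_v$ from the start. Then $V_\tau=1$. Every $V_t$ is positive, since the imitation generates the real view with positive probability. Define
$$w_t=\frac{V^1_t-V^0_t}{V^1_t+V^0_t}\in[-1,1].$$
We set $w_t=0$ when the denominator vanishes, which never happens in a real execution.

Write $R=(y^{s-1},z,\mathcal P^{s+1})$. We will regard $w_t$ as a function in two different ways.

- **(Forward)** In a coin round, $w_t$ is determined by $O_v$, the recorded part of $y^{s-1}$, $z$, $\sigma$, $\mathcal P^{s+1}$, and the real view before $t$.
- **(Backward)** In every round, $w_t$ is determined by $R$, $\eta$ and $\sigma_{>t}$. Indeed, $R$ and $\eta$ determine the real view and all messages of $v$, and the definition of $V^0_t,V^1_t$ uses the kinds of later rounds only.

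**The cost.** Define
$$\mathsf c_v=-\ln V_0-\sum_{t\text{ coin}}\ln(1+\xi_{v,t}w_t),\qquad \Phi=b\rho_1\tau+\sum_v\mathbb E\,\mathsf c_v,$$
where the last sum is over all nodes of the filter. The first term of $\mathsf c_v$ is a code length for $O_v$. The subtracted sum is a refund for what the record reveals about the coins.

### A.2 Two lemmas

The first lemma shows that the cost bounds the information passed, whatever feedback is present.

**Lemma 6.** *Take any set $\mathcal J$ of filters. Let $O$ be their joint record, $\xi$ their coins, and $\Xi$ all other randomness, including inputs, types and schedules. Let $U$ be a function of $\Xi$ that includes the schedules of the filters in $\mathcal J$. Suppose that the hub's message in every round $t$ is a function of $U$ and of the record before round $t$. Then*
$$I(\Xi;O\mid U)\le\sum_{j\in\mathcal J}\Phi_j .$$

*Proof.* Given $U$, generate an artificial record round by round. Draw the recorded input symbols of each filter uniformly, replace all filter nodes in $\mathcal J$ by independent imitations, and compute the hub's messages from the artificial record.

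By induction on the rounds, the result equals a given record exactly when the uniform symbols match it and each imitation, when fed from that record, reproduces its own entries. These events are independent. The real record is therefore generated with probability
$$Q=\prod_{j\in\mathcal J}e^{-b|\mathcal P_j^1|}\prod_vV_0^{(v)},$$
where $v$ ranges over the nodes of these filters. Hence $H(O\mid U)\le\mathbb E[-\ln Q]$.

Real views before round $t$ are functions of $\Xi$ and $\xi_{<t}$. By (Forward), each $w_t^{(v)}$ in a coin round is a function of $(\Xi,O,\xi_{<t})$. So
$$F=\prod_v\prod_{t\text{ coin}}\big(1+\xi_{v,t}w^{(v)}_t\big)$$
has mean one when $\xi$ is drawn independently of $(\Xi,O)$. By (3) and the independence of $\xi$ and $\Xi$,
$$\mathbb E\ln F\le I(\xi;\Xi,O)=I(\xi;O\mid\Xi)\le H(O\mid\Xi).$$
Finally,
$$I(\Xi;O\mid U)=H(O\mid U)-H(O\mid\Xi)\le\mathbb E[-\ln Q-\ln F]=\sum_{j\in\mathcal J}\Phi_j.\qquad\blacksquare$$

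The second lemma bounds the cost in terms of the feedback that a filter receives about its own noise.

**Lemma 7.** *Let $\delta=I(\omega;y^0,z)$. There is an absolute constant $C_0\ge1$ such that*
$$\Phi\le \frac{C_0Sb^2\tau}{m}+68\,Smb\,\delta .$$

*Proof.* Fix $v$ in stage $s$ and write $\xi_t=\xi_{v,t}$. The variable $R$ is a function of $(y^0,z)$ and of the noise of the other stages. The noise $\omega^s$ of stage $s$ is independent of that of the other stages. Therefore
$$I(\omega^s;R)\le\delta. \tag{4}$$
Put
$$\mathcal C=\mathbb E\,\mathsf c_v,\qquad M_1=\mathbb E\sum_{t\text{ coin}}\xi_tw_t,\qquad M_2=\mathbb E\sum_{t\text{ coin}}w_t^2 .$$

(Step 1: telescoping.) We have $-\ln V_0=\sum_t\ln(V_t/V_{t-1})$. An imitation started from the real view before $t$ sends the real message in round $t$. So $V_{t-1}$ is obtained by averaging over what the imitation hears in round $t$.

Sure and silent rounds contribute zero. In a coin round,
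$$\frac{V_t}{V_{t-1}}=\frac{1+\xi_tw_t}{1+\gamma w_t}.$$

In a private round, $V_t=V^1_t$ and $V_{t-1}\ge(1-\frac1m)V^0_t+\frac1me^{-b}V^1_t$. Since $\ln m\le b$,
$$\ln\frac{V_t}{V_{t-1}}\le\frac2m+\min\Big\{\ln\frac{1+w_t}{1-w_t},\,2b\Big\}\le\frac2m+2w_t+8bw_t^2 .$$
For the last inequality, the logarithm is at most $2w_t$ when $w_t\le0$, and at most $2w_t+w_t^2$ when $0\le w_t\le\frac12$. When $w_t\ge\frac12$, we have $2b\le8bw_t^2$.

The expected number of private rounds is at most $\tau/m$. Using $-\ln(1+\gamma w)\le-\gamma w+\gamma^2w^2$, we obtain
$$\mathcal C\le\frac{2\tau}{m^2}+\mathbb E\sum_{t\text{ private}}(2w_t+8bw_t^2)-\gamma\,\mathbb E\sum_{t\text{ coin}}w_t+\gamma^2M_2. \tag{5}$$

(Step 2: comparing private rounds with coin rounds.) Let $h_t=w_t/(16b)+w_t^2/2$. Since $b\ge1$, we have $h_t\ge-\frac1{16}$ and $|h_t|\le\frac9{16}|w_t|$. It follows that
$$\ln(1+h_t)\ge\frac{w_t}{16b}+\frac{w_t^2}4,\qquad-\ln(1-\gamma h_t)\le\gamma\Big(\frac{w_t}{16b}+w_t^2\Big). \tag{6}$$

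Define $F_t=1+h_t$ in private rounds, $F_t=1-\gamma h_t$ in coin rounds with $\eta_t=1$, and $F_t=1$ otherwise. The pairs $(\eta_t,\sigma_t)$ are independent over $t$, and
$$\mathbb P(\sigma_t=\text{private})=\frac{1-\rho_s}m=\gamma\,\mathbb P(\sigma_t=\text{coin},\ \eta_t=1).$$

Suppose that $R$ is drawn independently of $(\eta,\sigma)$. By (Backward), $F_t$ then has conditional mean one given $(R,\eta,\sigma_{>t})$. Integrating out $\sigma_1$, then $\sigma_2$, and so on, shows that $\prod_tF_t$ has mean one.

Thus (3) and (4) give $\mathbb E\sum_t\ln F_t\le\delta$ in the real execution. Multiplying by $32b$ and using (6),
$$\mathbb E\sum_{t\text{ private}}(2w_t+8bw_t^2)\le32b\delta+\gamma\,\mathbb E\sum_{t\text{ coin},\ \xi_t=+1}(2w_t+32bw_t^2).$$
Substitute this into (5). Since $2\cdot\mathbf 1\{\xi_t=+1\}-1=\xi_t$, we get
$$\mathcal C\le\frac{2\tau}{m^2}+32b\delta+\gamma M_1+33b\gamma M_2. \tag{7}$$

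(Step 3: the outputs reveal little about the coins.) Let $\xi_v$ be the sequence of all coins of $v$, and put $\iota=I(\xi_v;R,\sigma,O_v)$. The coins are independent of $\sigma$, and $O_v$ has $\rho_{s+1}\tau/m$ entries on average. So (4) gives
$$\iota\le I(\xi_v,\sigma;R)+H(O_v\mid R,\sigma)\le\delta+\frac{2b\rho_s\tau}m. \tag{8}$$

By (Forward), in a coin round $w_t$ is a function of $(R,\sigma,O_v)$ and the earlier coins of $v$. Since $\cosh x\le e^{x^2/2}$, we may apply (3) to $\exp\sum_{t\text{ coin}}(\xi_tw_t/4-w_t^2/32)$. This gives
$$M_1\le4\iota+M_2/8 .$$
Also $V_0\le1$, and $\ln(1+x)\le x-x^2/4$ on $(-1,1]$. Hence
$$0\le\mathbb E[-\ln V_0]\le\mathcal C+M_1-M_2/4 .$$
Together these imply $M_2\le8\mathcal C+32\iota$ and $M_1\le\mathcal C+8\iota$.

(Step 4: conclusion.) We may assume $\mathcal C\ge0$. Then (7) becomes
$$\mathcal C\le\frac{2\tau}{m^2}+32b\delta+265\,b\gamma\,\mathcal C+1064\,b\gamma\,\iota .$$
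Since $b\gamma\le1/600$, the third term is at most $\mathcal C/2$. Using (8) and $\gamma\rho_s\le4/m$, we find
$$\mathcal C\le68\,b\delta+Cb^2\tau/m^2 .$$
Sum over the $Sm$ nodes and add $b\rho_1\tau\le4800\,b^2\tau/m$. $\blacksquare$

### A.3 Proof of Theorem 1

**The bound (1).** Set
$$m=\Big\lfloor c_0\sqrt{n/(b\ln^3n)}\Big\rfloor,\qquad\kappa=\lceil68Smb\rceil,\qquad N=\kappa+\lceil(\kappa+1)\ln(2m)\rceil .$$
Each chain has $2N+1$ filters of width $m$, indexed $-N,\dots,N$ from the collector to the hub and active in all rounds. They use $O(m^2b\ln^3n)$ nodes, which is at most $n/4$ for a small absolute constant $c_0$.

If $m<4800b$, we instead use empty chains, so that the hub hears the collectors directly, and let $\Pi$ be the collectors' messages. Then $I\le2bT$, which implies (1) in this range. Properties 1 and 2 hold as in Step 3 below. Assume from now on that $m\ge4800b$, and put $\phi=C_0Sb^2T/m$.

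(Step 1: feedback must cross a filter.) Consider the chain of $\mathsf A$. Let $\omega_j$ be the noise of filter $j$ and $y_j$ its output stream. Let $y_{-N-1}$ be the collector's stream. Put $\delta_j=I(\omega_j;y_{j-1},z)$. Lemma 7 says that $\Phi_j\le\phi+\kappa\delta_j$.

For $i<j$, the stream $y_{j-1}$ is a function of $(y_i,z,\omega_{i+1},\dots,\omega_{j-1})$. The noises are independent, so the chain rule gives, for $i<l$,
$$\sum_{i<j<l}\delta_j\le I(\omega_{i+1},\dots,\omega_{l-1};\,y_i,z). \tag{9}$$
In particular, $\sum_j\delta_j\le H(y_{-N-1},z)\le2bT$.

Now let $-N\le i<l\le N$ and apply Lemma 6 with $\mathcal J=\{i,l\}$. Let $U$ consist of the inputs and types, the noise of the other chain, the noise of the filters after $l$, and the schedules of filters $i$ and $l$.

From $U$ and $y_l$ one can simulate, round by round, the filters after $l$, the sensors, the whole side of $\mathsf B$, and the hub. So the hypothesis of Lemma 6 holds. Moreover, $(y_i,z)$ is a function of $(U,O)$, and $U$ is independent of $\omega_{i+1},\dots,\omega_{l-1}$. The right side of (9) is therefore at most $I(\Xi;O\mid U)$. Hence
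$$\sum_{i<j<l}\delta_j\le\Phi_i+\Phi_l\le2\phi+\kappa(\delta_i+\delta_l). \tag{10}$$

(Step 2: hole filling.) Let $E_r=\sum_{|j|\le r}\delta_j$. Taking $(i,l)=(-r,r)$ in (10) gives $E_{r-1}\le2\phi+\kappa(E_r-E_{r-1})$, that is,
$$E_{r-1}-2\phi\le\frac\kappa{\kappa+1}\,(E_r-2\phi).$$
Iterating from $E_N\le2bT$, we obtain
$$E_\kappa\le2\phi+e^{-(N-\kappa)/(\kappa+1)}\,2bT\le2\phi+bT/m\le3\phi .$$
So some $j_{\mathsf A}$ with $|j_{\mathsf A}|\le\kappa$ has $\delta_{j_{\mathsf A}}\le3\phi/(2\kappa+1)$, and thus $\Phi_{j_{\mathsf A}}\le3\phi$. Choose a filter $j_{\mathsf B}$ in the other chain in the same way.

(Step 3: the transcript.) Let $O$ now be the joint record of these two filters. Let $U$ consist of their schedules and the noise of all later filters in both chains. Put $\Pi=(U,O)$.

The later filters and the hub can be simulated from $\Pi$ round by round. This proves Property 1 and the hypothesis of Lemma 6. Since $U$ is independent of the inputs and types,
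$$I(X_{\mathsf A},X_{\mathsf B};\Pi)\le I(\Xi;O\mid U)\le6\phi\le C\lambda^{5/2}T/\sqrt n .$$

For Property 2, fix a value $\pi$. It determines $z$. Given $U$, the event $\Pi=\pi$ occurs exactly when each side, run with this $z$ as the hub's stream, produces its part of the record. For side $\mathsf A$, that event depends only on $X_{\mathsf A}$ and the remaining noise of its chain, because sensors hear only the hub. The same holds for side $\mathsf B$. The two remaining noises are independent, so the probability factors.

**The bound (2).** For a fixed horizon we can delay the feedback and replace each filter before the feedback arrives. Put
$$D=\lfloor n/16\rfloor,\qquad K=\lceil T/D\rceil,\qquad m=\lfloor n/(8K\log_2n)\rfloor .$$
If $m<4800b$, empty chains again suffice, because $2bT\le C\lambda^2K^2$ in that range.

Otherwise, give each collector $K$ filters of width $m$ and two directed paths of $D$ nodes. The filters use at most $n/4$ nodes in total, and so do the paths. Divide time into epochs of $D$ rounds. In epoch $j$, only the $j$-th filter of each side is active, on the route
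$$\text{collector}\to\text{first path}\to\text{filter }j\to\text{second path}\to\text{hub}.$$
As before, everyone hears the hub, and each collector hears its sensors, its idle nodes and all its filter nodes. Path nodes hear only the hub and their predecessor on the route. Every graph is strongly connected.

Noise drawn in an epoch cannot influence the messages sent by the last node of any path until that epoch is over. So the input stream of an active filter, and the hub's messages up to the end of its epoch, are independent of its noise. Lemma 7 applies with $\delta=0$ and $\tau\le D$.

Apply Lemma 6 to all filters, with $U$ equal to their schedules, and put $\Pi=(U,O)$. Properties 1 and 2 follow as in Step 3. The information is at most
$$2K\,C_0Sb^2D/m\le C\lambda^2K^2,$$
which proves (2). $\blacksquare$

## Appendix B. Lower Bound

In each proof we first fix the shared random string. This is legitimate because the distributions of the inputs and graphs do not depend on it.

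### B.1 Proof of Theorem 2

(Step 1: the instance.) Use the filter network with all sensors of type $\mathsf A$. Let $\theta$ be uniform on $[-r,r]^d$, where $r=\sqrt{2\Delta/(Ld)}$. Put $a_i=(n/p)\theta$ at the sensors and $a_i=0$ elsewhere. Then $\nabla f(x)=L(x-\theta)$ and $f(0)-\inf f=\frac L2\|\theta\|^2\le\Delta$.

Let $\mathcal I$ be the right side of (1). By Theorem 1, $I(\theta;\hat x)\le\mathcal I$. The differential entropy of $\theta-\hat x$ is therefore at least $d\ln(2r)-\mathcal I$. Gaussians maximize entropy for a given second moment, so
$$\mathbb E\|\nabla f(\hat x)\|^2\ge L^2\,\frac{d(2r)^2}{2\pi e}\,e^{-2\mathcal I/d}=\frac{4}{\pi e}\,\Delta L\,e^{-2\mathcal I/d}.$$
Now average over the shared string, and then fix $\theta$ and the graph sequence. Since $4/(\pi e)>2/5$, the first claim follows.

(Step 2: out-degrees.) Each side has at least $m$ idle nodes. In every round, add links from each filter node to idle nodes of its side until its out-degree is exactly $m+1$. Idle nodes are heard only by their collector. All out-degrees are now constant, except those of the collectors.

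Appendix A allows a collector's message in round $t$ to be any function of its sensors' inputs, of $z_{<t}$, and of its own chain's noise up to and including round $t$. The proof is therefore unchanged.

(Step 3: weights.) We define a circulation on $G^t$. Consider one side, with $n'$ nodes in all (counting its collector and sensors) and $J$ stages along its whole chain. Assign flows as follows.

- Links from the hub, and links from sensors or idle nodes to the collector, carry $1$.
- Each link feeding the $s$-th stage of the chain carries $n'm^{J+1-s}$.
- The link from this side to the hub carries $n'$.
- The links added in Step 2 carry $0$.
- Each filter node sends its surplus to the collector.

The surplus is at least $1$, because a center feeds at most $m$ nodes. Each side receives $n'$ from the hub and returns $n'$, so the hub and the collectors are balanced too.

Let $M$ exceed every possible inflow. For $j\ne i$, let $W^t_{ij}$ be the flow from $j$ to $i$ divided by $M$, and choose the diagonal so that rows sum to one. Then $W^t$ is doubly stochastic and irreducible, and has positive diagonal. Hence $(W^t)^\top W^t$ is irreducible, and $\|W^t-\mathbf 1\mathbf 1^\top/n\|_2<1$. Only finitely many matrices occur, so a common $\beta<1$ exists.

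Except at the collectors, a node's row is determined by its in-neighbors and tells it nothing new. A collector's row depends only on its own chain's noise, which Step 2 already allows. $\blacksquare$

### B.2 Proof of Theorem 3

Give each sensor an independent uniform bit and an independent uniform type. Give all other nodes the bit $0$.

**Lemma 8.** *Let $p\ge120$. Suppose that $\Pi$ has Property 2 of Theorem 1, and that the parity of the bits can be guessed from $\Pi$ with probability at least $2/3$. Then $I(X_{\mathsf A},X_{\mathsf B};\Pi)\ge p/50$.*

*Proof.* Let $\chi\in\{\pm1\}$ be the parity and let $\mu$ be the law of $(X_{\mathsf A},X_{\mathsf B})$. For each sensor, a collector sees $\bot$ (not heard), $0$ or $1$. In this order, the matrix with entries $\mu\chi$ is the $p$-th tensor power of
$$\frac16\begin{pmatrix}0&1&-1\\1&1&0\\-1&0&-1\end{pmatrix},$$
whose eigenvalues are $0$ and $\pm\sqrt3/6$. So for complex functions $u,v$ bounded by one,
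$$\big|\mathbb E_\mu[u(X_{\mathsf A})v(X_{\mathsf B})\chi]\big|\le3^p(\sqrt3/6)^p=(\sqrt3/2)^p. \tag{11}$$

Given $\Pi=\pi$, the posterior density $r$ with respect to $\mu$ is a function of $X_{\mathsf A}$ times a function of $X_{\mathsf B}$. Put $\Gamma=e^{p/10}$. With the convention $0^{\mathrm is}=0$,
$$\min\{r,\Gamma^2/r\}=\Gamma\int_{\mathbb R}(r/\Gamma)^{\mathrm is}\,\nu(ds),$$
where $\nu$ is the standard Cauchy distribution. Each integrand has the product form in (11). Also $0\le r-\min\{r,\Gamma^2/r\}\le r\,\mathbf 1\{r>\Gamma\}$. Therefore
$$\big|\mathbb E[\chi\mid\Pi=\pi]\big|\le\Gamma(\sqrt3/2)^p+\mathbb P(r>\Gamma\mid\Pi=\pi).$$

Write $I$ for the mutual information. We have $\mathbb E\ln r=I$, and the negative part of $\ln r$ has mean at most $1/e$. Markov's inequality gives $\mathbb P(r>\Gamma)\le10(I+1)/p$. Averaging over $\pi$,
$$\frac13\le e^{-0.04p}+\frac{10(I+1)}p .$$
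For $p\ge120$ this implies $I\ge p/50$. $\blacksquare$

For Part 1, the exact average determines the parity. Lemma 8 and (2) give $n+T\ge c\,n^{3/2}/\lambda$. On a static directed cycle, an output given after fewer than $n-1$ rounds does not depend on one of the inputs, so also $T\ge n-1$. Part 1 follows.

For Part 2, let the source be a sensor holding $k$ uniform bits, with all sensors of type $\mathsf A$. Fano's inequality gives $I\ge(2k/3-1)\ln2$. Now apply (1). $\blacksquare$

### B.3 Proof of Corollary 4

The second term follows from Theorem 2.

For the first term, use quadratics whose centers $a_i$ lie on the first coordinate axis, and rescale. Given any reals $a_i$ whose mean satisfies $|\bar a|\le r$, the algorithm estimates $\bar a$ with mean squared error at most $r^2/16$. The directed cycle again forces $T\ge n-1$.

By Markov's inequality, the error is at most $r/2$ with probability at least $3/4$. The median of $O(\ln n)$ consecutive independent runs has this accuracy with probability at least $1-1/n$.

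The output node clips the median to $[-r,r]$, rounds it to a multiple of $r/4$, and floods the result in $n-1$ rounds. Every node subtracts this value from its $a_i$. The new mean has absolute value at most $5r/8$.

Start with bits and $r=1$. After $O(\ln n)$ such phases, the average is known to within less than $1/(2n)$, and hence exactly. This takes $O(T\ln^2n)$ rounds and succeeds with probability at least $2/3$. Theorem 3 gives the claim. $\blacksquare$

## Appendix C. Upper Bound

### C.1 Preliminary

We recall the analysis of random linear network coding from [8, 9]. Suppose that $g$ indexed packets of $g$ bits are held by arbitrary nodes. Prefix each packet with its unit vector in $\mathbb F_2^g$. In each round, every node broadcasts a uniform element of the span of what it holds, which takes $2g$ bits.

Fix a nonzero $u\in\mathbb F_2^g$. The set of nodes holding a vector whose prefix is not orthogonal to $u$ is nonempty. Until this set contains everyone, some link leaves it, so it grows with probability at least $1/2$ in each round. A Chernoff bound and a union bound over $u$ show that all nodes can decode after $O(n+g)$ rounds, except with probability $2^{-n}$. We call this procedure a *batch*. Smaller batches are padded with zero packets.

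### C.2 Proof of Proposition 5

For Part 1, take $g=\lfloor B/2\rfloor$ and use $\lceil k/g^2\rceil$ batches. If $k<g^2$, only $\lceil k/g\rceil$ packets need indices, and the same argument takes $O(n+k/g)$ rounds. The total failure probability is at most $1/4$.

For Part 2, Step 1 of Algorithm 1 takes $\lceil n/g\rceil^2$ rounds and leaves every bit at no fewer than $n/g$ nodes. A bit held by at least $n/2^j$ nodes is missed in phase $j$ with probability at most $n^{-3}$. So with high probability every bit is listed by the last phase.

Consider phase $j$. A bit held by fewer than $n/2^{j-1}$ nodes is listed at most $2^{1-j}h_j$ times in expectation. Any other bit is still undelivered with probability at most $n^{-3}$. The lists therefore have $O(n\ln n)$ entries in expectation, or $O(n\ln^2n)$ bits.

Each length fits in one packet. Once the lengths are known, all nodes agree on the indices of the remaining packets. Since $h_j=O(g\ln n)$, a phase needs $O(\ln n+n\ln^2n/g^2)$ batches in expectation, each of $O(n)$ rounds. Summing over the $O(\ln n)$ phases and applying Markov's inequality proves the stated bound. $\blacksquare$
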